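# Budget Plateaus and the Sufficiency of One Trust Region in High-Dimensional Bayesian Optimization with Isotropic Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) of multimodal functions often runs several local searches and allocates evaluations among them. We ask how much any such scheme can gain in high dimension. The objective is a Gaussian process with a known mean and a fixed isotropic kernel, such as Matérn or squared exponential, on an arbitrary compact subset of the unit ball of $\mathbb R^D$. We measure expected simple regret on the scale $\sqrt D$ as $D\to\infty$. For every integer $k\ge1$ and every $\varepsilon>0$, the best in hindsight of $e^{o(D)}$ adaptive noise-free searches, each making $o(D^{k+1})$ queries, can be matched within $\varepsilon\sqrt D$ by one search making $O(D^k)$ noisy evaluations in a bounded number of batches. On the cube, each batch can be a uniform sample from one small box. Optimal regret is therefore constant to leading order between consecutive integer powers of $D$. The exponents are sharp on suitable domains. The result concerns numbers of evaluations, and we do not claim that the matching algorithm is computationally efficient.

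## 1 Introduction

BO uses a Gaussian process (GP) to decide where to evaluate an expensive function. In high dimension the budget is too small to learn that function everywhere. Trust region (TR) methods such as TuRBO (Eriksson et al. 2019) respond by sampling inside one or more moving boxes.

Namura and Takemori (2026) note that TuRBO often does about as well with one TR as with several. They improve the version with several TRs by predicting each run's final value and discarding runs by sequential halving. Their analysis compares regret upper bounds for static regions and a fixed function. It leaves open the question behind the method. Does a single local search lack some global capability that parallel searches, good allocation, or an entirely different optimizer could supply?

We answer this question at leading order for GP objectives and polynomial budgets. The competitor is much stronger than any allocation rule. Each of its runs receives the whole budget and exact answers, and an oracle chooses the winner afterwards. On a general domain we have no formula for its regret. We instead compress the winning trajectory into boundedly many stages and reproduce each stage from one batch of evaluations.

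All results assume the prior of Assumption 3.1 and $D\to\infty$. Our contributions are the following.

- **A bounded number of batches suffices on every domain.** Given $\varepsilon>0$, there is a constant $C$ such that $C$ batches of $CD^k$ noisy evaluations match, within $\varepsilon\sqrt D$, the best of $e^{o(D)}$ searches with $o(D^{k+1})$ queries each (Theorem 5.1).
- **One trust region suffices on the cube.** The batches can be uniform samples from a small moving box (Theorem 5.2).
- **Optimal regret has plateaus.** For $D^k\ll N\ll D^{k+1}$, it is independent of the budget $N$ and of the noise level, up to $o(\sqrt D)$ (Corollary 5.3).
- **The exponents are sharp.** For every kernel in our class and every $k$, there are domains on which optimal regret falls by order $\sqrt D$ at budgets of order $D^k$ (Theorem 5.4).

## 2 Related Works

### 2.1 Local, Multi-Start and Batch Optimization

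György and Kocsis (2011) study allocation among local searches. Takemori, Umeda and Gopalan (2024) study best-arm identification with decreasing losses. These works treat the available runs as given, whereas we compare with all algorithms. Wu et al. (2023) and von Rohr, Vernade and Fiedler (2026) prove convergence of local BO to stationarity.

Li and Scarlett (2022) obtain nearly minimax regret rates with $O(\log\log N)$ batches in fixed dimension. Our comparison is additive and holds separately for each prior and domain, at budgets too small to find the optimum. Our normalization corresponds to the dimension-scaled length scales of Hvarfner, Hellsten and Nardi (2024).

### 2.2 High-Dimensional Random Functions

Benning and Döring (2026) show that gradient span algorithms have asymptotically deterministic trajectories on isotropic GPs, so restarts of one such algorithm agree. For spin glasses on the sphere or Boolean cube, Subag (2021) and El Alaoui, Montanari and Sellke (2021) give incremental algorithms. Huang and Sellke (2022) prove matching limits for algorithms that are Lipschitz in the objective. We require neither stability of the algorithm nor symmetry of the domain.

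Ghorbani et al. (2021) found plateaus between integer powers of $D$ for kernel regression with independent uniform inputs on the sphere. Ours concern adaptive optimization on arbitrary domains.

Our proof uses decorrelation by Gaussian observations (Eldan 2020; El Alaoui and Montanari 2022), the coordinatewise transport of Talagrand (1996), and the sampling argument of Frieze, Kannan and Vempala (2004). The case $k=1$ also borrows the orthogonal increments and Brownian gradient field of the spin-glass algorithms.

## 3 Preliminaries

### 3.1 Gaussian Process Prior

We minimize $f$ over a compact subset $\Omega$ of the unit ball. The main example is the cube $\mathcal C=D^{-1/2}[-1,1]^D$. A fixed length scale on $\mathcal C$ corresponds to one of order $\sqrt D$ on $[0,1]^D$.

**Assumption 3.1.** The objective is a GP with a known continuous mean $f_0$ and known kernel
$$\kappa(x,x')=\int e^{-\beta|x-x'|^2/2}\,\mu(d\beta).$$
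Here $\mu$ is a probability measure on $(0,\infty)$ that does not depend on $D$, and $1-\kappa(x,x')\le L|x-x'|^a$ for some constants $L,a>0$.

This covers the Matérn, squared exponential and rational quadratic kernels. Both $\Omega$ and $f_0$ may vary arbitrarily with $D$. On $\mathcal C$, the expected range of $f-f_0$ is of order $\sqrt D$, by the inequalities of Dudley and Sudakov.

The kernel has unit feature vectors in $\mathbb H=L^2(\mu;\ell^2(\mathbb N^D))$:
$$\phi(x)(\beta)=\Big(e^{-\beta|x|^2/2}\,\beta^{|\alpha|/2}\,x^\alpha/\sqrt{\alpha!}\Big)_{\alpha\in\mathbb N^D}.\tag{1}$$
Let $\phi_p$ be the part with $|\alpha|=p$. We write $f(x)=f_0(x)-\langle G,\phi(x)\rangle$, where $G$ is standard Gaussian (isonormal) on $\mathbb H$.

Throughout, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $P_W$ is orthogonal projection onto $W$. For bounded random quantities, $o(1)$ is meant in the norm $\|\cdot\|$. Constants never depend on $D$.

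### 3.2 Searches and Portfolios

The regret of a procedure returning $\hat x\in\Omega$ is $R=\mathbb E[f(\hat x)-\min_\Omega f]$.

A *search* with budget $N$ adaptively chooses $N$ vectors $a\in\mathbb H$, observes each $\langle G,a\rangle$ exactly, and returns a point of $\Omega$. It may use an independent random seed. This includes exact values, noisy values and directional derivatives.

An *$(m,N)$-portfolio* consists of $m$ searches on the same objective and a selector. The selector sees the entire objective and all seeds, and returns one of the $m$ outputs. It therefore dominates any predictor of final performance. Choosing a stopping point as well as a run replaces $m$ by $mN$, which affects none of our statements.

A *batch algorithm* observes only $f(y)+\mathcal N(0,\sigma^2)$ at points $y\in\Omega$, with independent noise and fixed $\sigma\ge0$. It chooses all points of a batch before seeing their values.

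## 4 Proposed Method

Fix $k\ge1$ and a portfolio with $N=o(D^{k+1})$ and $\log m=o(D)$. The construction uses small constants $s,\delta,\theta,\tilde\delta$, chosen in that order.

### 4.1 Local Models

Choose a finite set $\Omega_0$ in the unit ball, with $\log|\Omega_0|\le C_sD$, that comes within $2s$ of every point of $\Omega$. Unless stated otherwise, $\Omega_0\subset\Omega$. Let $x$ be the portfolio's output rounded to $\Omega_0$. Append to each search a query at its own rounded output, and still call the budget $N$.

A *bounded polynomial* is a map $\Psi(v)=\sum_{p\le P}A_pv^{\otimes p}$ from $\mathbb R^{O(D)}$ to $\mathbb H$ whose degree and operator norms are bounded independently of $D$. Put $u(y)=(y,|y|^2)/\sqrt2$ and $u=u(x)$. There are bounded polynomials $Q,\tilde Q$ with
$$|\phi(y)-Q(u(y))|\le\delta,\qquad|\phi(y)-\tilde Q(u(y))|\le\tilde\delta\qquad(|y|\le1).$$
To obtain them, discard large $\beta$ and large $|\alpha|$ in (1), then truncate the series of the exponential.

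Let $\Psi_c$ denote the Taylor polynomial of degree $k$ at $c$. The *local model* $J(c)$ is the span of all values of $Q_c$ and $\tilde Q_c$. Its dimension is $O(D^k)$.

Let $\mathbb H_0$ be the finite-dimensional span of $\phi(\Omega_0)$ and the values of $Q,\tilde Q$. The rest of $G$ can be counted as part of the seed. When describing the portfolio, we therefore take $G$ and all queries in $\mathbb H_0$.

Set
$$\Delta=\eta^3D,\qquad M=\eta^4\Delta^{k+1},$$
where $\eta\to0$ so slowly that $M/(N+D^k)\to\infty$. In particular $\Delta\ge\eta^{-4}$ for large $D$. Fix an $\eta$-net of the convex hull of $u(\Omega_0)$ with at most $(3/\eta)^{D+1}$ points.

The next lemma says that a little information about the final output produces a center. Around that center, $M$ measurements reveal almost nothing about terms of degree above $k$.

**Lemma 4.1.** For any $\sigma$-field $\mathcal G$ there is a deterministic $l\le\lceil\eta^{-2}\rceil$ with the following property. Let $Y$ consist of $l$ observations $u+\mathcal N(0,I/\Delta)$ with fresh noise. Put $\mathcal H=\mathcal G\vee\sigma(Y)$, and let $c$ be $\mathbb E[u\mid\mathcal H]$ rounded to the net.

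Call a random linear map *admissible* if it has norm at most one, has rank at most $M$, and is conditionally independent of $u$ given $\mathcal H$. Call a subspace admissible if its projection is. Then:

(a) $\mathbb E|\operatorname{Cov}(u\mid\mathcal H)|_F=O(\eta^2)$ and $\mathbb E|u-c|_{\ell_4}=o(1)$.

(b) $\|B(u-c)^{\otimes p}\|=O(\eta)$ for every fixed $p>k$ and admissible $B$.

(c) If $\Psi$ is a bounded polynomial with $\mathcal H$-measurable coefficients and $W$ is admissible, then
$$\|\mathbb E[\Psi(u)\mid\mathcal H]-\Psi(c)\|=O(\eta),\qquad\|P_W(\Psi-\Psi_c)(u)\|=O(\eta).$$

### 4.2 Cutting the Trajectory into Stages

Let $a_1,\dots,a_N$ be the queries of the selected search, and put $r=\lceil\theta^{-4}\rceil+1$. Apply Lemma 4.1 to the $\sigma$-field of the seeds and the selected index. This gives $Y_0,\mathcal H_0,c_0$. Set $T_0=0$, $V_{-1}=W_0=Z_0=\{0\}$ and $V_0=J(c_0)$.

For $i=1,\dots,r$ and $t\ge T_{i-1}$, define
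$$Z_i(t)=\big(V_{i-1}+\operatorname{span}(a_1,\dots,a_t)\big)\ominus V_{i-1}.$$
For $i<r$, let $T_i$ be the largest $t\le N$ with $|P_{Z_i(t)}Q(u)|\le\theta$. It exists because $Z_i(T_{i-1})=\{0\}$. Set $T_r=N$, $Z_i=Z_i(T_i)$ and $W_i=V_{i-1}\oplus Z_i$.

Apply Lemma 4.1 to the $\sigma$-field generated by $\mathcal H_{i-1}$, $T_i$ and the coordinates of $G$ in $W_i$. This gives $Y_i,\mathcal H_i,c_i$. Finally put $V_i=W_i+J(c_i)$.

Coordinates $g_j=\langle G,e_j\rangle$ always refer to the Gram–Schmidt basis formed in the order of this construction. The centers are within $\eta$ of a martingale in the unit ball, so
$$\sum_i\|c_i-c_{i-1}\|^2\le1+o(1).\tag{2}$$

### 4.3 The Matching Algorithm

We record the construction in a *script*. For each $i=0,\dots,r$, it lists in order:

1. the *label* $(T_i,Y_i,c_i)$, which for $i=0$ also contains the seeds and the selected index;
2. the coordinates of $G$ in $Z_i$, one at a time;
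3. the coordinates of $G$ in $V_i\ominus W_i$, one at a time.

After item 2, the script generates exactly $\mathcal H_i$. The complete script determines $x$. The center $c_i$ is announced *before* the queries that produced it. This order lets one batch stand in for a long adaptive stretch of the trajectory.

Let $\mathsf T_j$ be the increasing map that sends $\mathcal N(0,1)$ to the law of $g_j$ given the preceding script.

Write $G^\circ$ for the Gaussian element defining the objective that our algorithm actually faces. Extend it by orthonormal noise directions $\mathbf n_t$. Evaluation $t$ then measures $G^\circ$ along $\phi(y_t)+\sigma\mathbf n_t$. Let $U_i$ be the span of these vectors through batch $i$, with $U_{-1}=\{0\}$, and put $E_i=U_i\ominus U_{i-1}$.

> **Algorithm 1.** For $i=0,\dots,r$:
> 1. Draw label $i$ from its conditional law given the script written so far.
> 2. Draw $\lambda D^k$ independent points from the conditional law of $x$ given the script so far, and evaluate them. Here $\lambda$ is a large integer constant.
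> 3. Form a standard Gaussian $\Gamma_i$ that equals $G^\circ$ on $E_i$ and is freshly sampled on $E_i^\perp$.
> 4. Write the coordinates of stage $i$ in order, setting $g_j=\mathsf T_j(\langle\Gamma_i,e_j\rangle)$.
>
> Read $x$ from the script. Return a minimizer of $f_0$ among the points of $\Omega$ within $2s$ of $x$.

The selector is never run on the actual objective. Its choices enter only through the prior law of the script. On the cube, step 2 can be replaced by uniform sampling in boxes (Appendix A.5).

## 5 Theoretical Analysis

Assumption 3.1 is in force throughout. Proofs are in Appendix A.

### 5.1 Main Theoretical Results

**Theorem 5.1.** For every integer $k\ge1$ and $\varepsilon>0$ there is a constant $C=C(\kappa,\sigma,k,\varepsilon)$ with the following property. Take any sequence of domains, prior means and $(m,N)$-portfolios with
$$N=o(D^{k+1}),\qquad\log m=o(D).$$
For all large $D$, some batch algorithm with at most $C$ batches of at most $CD^k$ evaluations has
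$$R(\text{batch algorithm})\le R(\text{portfolio})+\varepsilon\sqrt D.$$

**Theorem 5.2.** Let $\Omega=\mathcal C$ and fix $l_0>0$. In Theorem 5.1, with $C$ also depending on $l_0$, each batch can consist of independent uniform points from one axis-aligned box. The side lengths are fixed in advance and are at most $l_0$ times that of $\mathcal C$. The expected sum of squared distances between successive box centers is at most $1+o(1)$.

The last bound does not grow with the number of batches. For comparison, one jump between independent uniform points of $\mathcal C$ has mean squared length $2/3$.

**Corollary 5.3.** Let $R^*(N)$ be the optimal regret with $N$ sequential noisy evaluations. If $N$ and $N'$ are both $\omega(D^k)$ and $o(D^{k+1})$ for an integer $k\ge1$, then
$$R^*(N)=R^*(N')+o(\sqrt D).$$
Removing the noise, allowing arbitrary linear queries, or selecting the best of $e^{o(D)}$ runs changes this value by $o(\sqrt D)$.

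Indeed, for each $\varepsilon$ both budgets eventually exceed the $C^2D^k$ evaluations used in Theorem 5.1.

**Theorem 5.4.** For every $k\ge1$ there are constants $c,C>0$ and sets $\Omega$ of vertices of $\mathcal C$ with the following property when $f_0=0$. Some batch algorithm with $CD^k$ evaluations has regret at least $c\sqrt D$ below that of every portfolio with $N=o(D^k)$ and $\log m=o(D)$, for all large $D$.

Thus $CD^k$ in Theorem 5.1 cannot be lowered to $o(D^k)$. Applying Theorem 5.4 with $k+1$ shows that $o(D^{k+1})$ cannot be raised to $O(D^{k+1})$. Nor can $\log m=o(D)$ be raised to $O(D)$, since one search per point of $\Omega$ gives zero regret.

### 5.2 Scope of the Theoretical Analysis

The theorems establish that a suitable rule for moving the box exists. They do not show that TuRBO's rule is such a rule. Algorithm 1 uses conditional laws that may be very costly to sample, and we do not estimate $C$. Gains of order $o(\sqrt D)$ are not excluded, so the results are compatible with the improvements reported by Namura and Takemori at moderate dimension.

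## 6 Conclusions

For the isotropic GP priors considered here, sampling from one moving box loses nothing at leading order on each budget plateau. This remains true against arbitrary adaptive searches and a perfect predictor of their outcomes. The plateaus, and the sufficiency of boundedly many batches, hold on every compact domain in the unit ball. How well the box can be moved with limited computation remains open.

## A Detailed Proofs

### A.1 Gaussian Explorations

Let $G$ be a finite-dimensional standard Gaussian, and let $A$ have mutual information $I(G;A)\le K$.

An *exploration* is an orthonormal basis in which each $e_j$ is a function of $(A,g_{<j})$, where $g_j=\langle G,e_j\rangle$. Partial explorations are completed arbitrarily. A vector $v$ is *predictable* if each $\langle v,e_j\rangle$ is a function of $(A,g_{<j})$. A subspace is *explored* if it is spanned by the $e_j$ between two stopping times. For explored $W$ and fixed vectors $a,b$, the vector $P_Wa-b$ is predictable.

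We use Talagrand's inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$ for standard Gaussian $\gamma$. In one dimension the increasing map attains $W_2$.

**Lemma A.1.**

(a) We have $\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{law}(g_j\mid A,g_{<j})\,\|\,\mathcal N(0,1)\big)\le K$. If $W$ is spanned by the $e_j$ up to a stopping time $j_0$, there is a standard Gaussian $G'$, independent of $(A,g_{\le j_0})$, with $\|P_{W^\perp}(G-G')\|^2\le2K$. Its component in $W$ can be freshly sampled.

(b) If $v$ is chosen in any way from $n$ predictable vectors, then
$$|\mathbb E\langle G,v\rangle|\le\|v\|\sqrt{2(\log n+K+1)}.$$

(c) Suppose $K=o(D)$, $W$ is explored, $\Psi$ is a deterministic bounded polynomial, and $v$ is any random vector of bounded norm. For fixed small $\tau>0$,
$$\mathbb E|\langle G,P_W\Psi(v)\rangle|\le C_\Psi\sqrt{D\log(1/\tau)}\,\big(\mathbb E|P_W\Psi(v)|+\tau\big)+o(\sqrt D).$$
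In particular, the left side is $o(\sqrt D)$ if $P_W\Psi(v)=o(1)$.

*Proof.* Let $\mathbb P_0$ be the product of the laws of $G$ and $A$. Under $\mathbb P_0$ the $g_j$ are independent standard normals, independent of $A$. Also $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le K$. The chain rule and Talagrand's inequality give (a).

For predictable $v$ we have $\mathbb E_0e^{\langle G,v\rangle-|v|^2/2}=1$. For a family of $n$ such vectors, put
$$\Xi=\Big(\max_v\big[\langle G,v\rangle-|v|^2/2\big]-\log n\Big)_+.$$
Then $\mathbb E_0e^\Xi\le2$, so $\mathbb E\Xi\le K+1$ by the Donsker–Varadhan inequality. Multiplying the family by a real scalar and optimizing gives (b).

For (c), rescale so that $|v|\le1$, and take a $\tau$-net $\mathcal N$ of the unit ball. Use the family
$$\pm2^j\sqrt\ell\,P_W\Psi(y),\qquad y\in\mathcal N,\quad1\le2^j\le1/\tau,$$
where $\ell=CD\log(1/\tau)$ bounds the logarithm of its size. Put $\pi(y)=\langle G,P_W\Psi(y)\rangle$. Choosing $2^{-j}$ comparable to $|P_W\Psi(y)|+\tau$ gives
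$$|\pi(y)|\le C\sqrt\ell\,\big(|P_W\Psi(y)|+\tau\big)+\Xi/\sqrt\ell\qquad(y\in\mathcal N).$$
A polynomial of degree $P$ satisfies $|\nabla\pi|\le P^2\sup|\pi|$ on the unit ball (Kellogg 1928). For $\tau\le1/(2P^2)$ this gives $\sup|\pi|\le2\max_{\mathcal N}|\pi|$. The displayed bound therefore extends to the whole ball with larger constants. Take expectations. ∎

### A.2 Proof of Lemma 4.1

Let $\bar u_l$ be the conditional mean of $u$ given $\mathcal G$ and $l$ observations. This is a martingale in the unit ball. Hence some $l\le\lceil\eta^{-2}\rceil$ has $\|\bar u_{l+1}-\bar u_l\|\le\eta$. Put $w=u-\bar u_{l+1}$, so that $\|u-c-w\|\le2\eta$.

Write observation $l+1$ as $u+\Delta^{-1/2}\zeta$. The standard Gaussian $\zeta$ is independent of $\mathcal H$. If $\mathcal H^+$ also includes this observation, then
$$w=\Delta^{-1/2}\big(\mathbb E[\zeta\mid\mathcal H^+]-\zeta\big).$$
By Jensen's inequality, for every $v$,
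$$\mathbb E[\langle w,v\rangle^{2p}\mid\mathcal H]\le C_p|v|^{2p}\Delta^{-p}.\tag{3}$$

Let $\Sigma_p$ be the conditional second-moment matrix of $w^{\otimes p}$, and let $w'$ be a conditionally independent copy of $w$. Since $|w'|\le2$,
$$|\Sigma_p|_F^2=\mathbb E[\langle w,w'\rangle^{2p}\mid\mathcal H]\le C_p\Delta^{-p}.$$
For admissible $B$ and $p>k$, it follows that
$$\|Bw^{\otimes p}\|^2=\mathbb E\operatorname{tr}(B^*B\Sigma_p)\le C_p\sqrt M\,\Delta^{-p/2}=O(\eta^2).$$
This proves (b).

The matrix $\operatorname{Cov}(u\mid\mathcal H)$ is $\Sigma_1$ plus a positive semidefinite matrix of expected trace at most $\eta^2$. Also (3) gives $\mathbb E|w|_{\ell_4}^4\le CD/\Delta^2=o(1)$. This proves (a).

The second claim of (c) follows from (b), since $(\Psi-\Psi_c)(u)=\sum_{p>k}A_p'(u-c)^{\otimes p}$ with bounded operators. For the first, expand $\Psi$ around $\bar u_l$. The linear term has conditional mean zero. For $p\ge2$, using an independent copy as above gives
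$$\big|\mathbb E[(u-\bar u_l)^{\otimes p}\mid\mathcal H]\big|^2\le4^{p-2}|\operatorname{Cov}(u\mid\mathcal H)|_F^2.$$
Now apply (a). The proof also applies with $k=0$. ∎

### A.3 Bounds on the Stages

Let $A$ consist of the seeds, the selected index, and all $T_i$ and $Y_i$. It omits the centers, which can be computed from $A$ and the coordinates during the construction. Thus $W_i,V_i,Z_i$ are explored subspaces.

Each Gaussian observation of $u$ adds at most $\Delta/2$ to the mutual information. Therefore
$$K:=I(G;A)\le\log m+r\log(N+1)+(r+1)\lceil\eta^{-2}\rceil\Delta/2=o(D).\tag{4}$$

Put $b_i=P_{Z_i}Q(c_i)$. Constants in the next lemma depend only on $Q$ and $k$.

**Lemma A.2.** We have $|b_i|\le\theta+o(1)$ for $i<r$, and $\mathbb E|b_r|\le C\theta^2+o(1)$. Moreover:

(a) If $k\ge2$, then $\sum_i\mathbb E|b_i|\le C\theta^{1/3}+o(1)$.

(b) If each search makes its queries in at most $r_0<r$ nonadaptive rounds, then $\sum_i\mathbb E|b_i|\le r_0\theta+o(1)$.

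*Proof.* Lemma 4.1(c) gives $b_i=\mathbb E[P_{Z_i}Q(u)\mid\mathcal H_i]+o(1)$. The first bound follows from the definition of $T_i$.

On $\{T_i<N\}$ the next query is determined by $\mathcal H_i$. Hence $Z^+=Z_i(T_i+1)$ is admissible at stage $i$. Decompose
$$Q(u)=Q_{c_{i-1}}(u)+(Q_{c_i}-Q_{c_{i-1}})(u)+(Q-Q_{c_i})(u).$$
The first term lies in $V_{i-1}$. The second has norm at most $C|c_i-c_{i-1}|$. The projection of the third onto $Z^+$ is $o(1)$. Since $|P_{Z^+}Q(u)|>\theta$,
$$\theta^2\,\mathbb P(T_i<N)\le C\|c_i-c_{i-1}\|^2+o(1).$$
Sum over $i<r$ and use (2) and the monotonicity of $T_i$. This gives $\mathbb P(T_{r-1}<N)\le C\theta^2+o(1)$. Outside that event, $b_r=0$.

For (a), we also have
$$|b_i|=|P_{Z_i}(Q-Q_{c_{i-1}})(c_i)|\le C|c_i-c_{i-1}|^3.$$
Combine $\min(\theta,Ct^3)\le C\theta^{1/3}t^2$ with (2).

For (b), all queries in the round containing $a_{T_{i-1}+1}$ are determined by $\mathcal H_{i-1}$. By Lemma 4.1(c), including all of them makes $|P_{Z_i(t)}Q(u)|$ only $o(1)$. With probability $1-o(1)$, each stage therefore finishes a round, and $b_i=0$ for $i>r_0$. ∎

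### A.4 Proof of Theorem 5.1 for $k\ge2$

We need only one property of the batches:
$$\|P_{U_i}\phi(x)\|^2\ge\|P_{J(c_i)}\phi(x)\|^2-\tilde\delta-o(1).\tag{5}$$
It says that they explain almost as much variance at the final output as the local model does.

**Proposition A.3.** Suppose each batch has $O(D^k)$ points, is drawn with fresh randomness from a law determined by the preceding script, and satisfies (5). Then Algorithm 1 reproduces the law of the script, and
$$\big|\mathbb E\langle G^\circ,\phi(x)\rangle-\mathbb E\langle G,\phi(x)\rangle\big|\le C_s\big(\delta+r\tilde\delta^{1/2}\big)\sqrt D+C_Q\sqrt{D\log(1/\theta)}\Big(\theta+\sum_i\mathbb E|b_i|\Big)+o(\sqrt D).$$
The first expectation refers to Algorithm 1 and the second to the portfolio.

*Proof.* **Step 1: the law of the script.** Given the algorithm's past and the locations in batch $i$, the new observation $P_{E_i}G^\circ$ is standard Gaussian on $E_i$. So $\Gamma_i$ is standard Gaussian independently of that past. Its coordinates along successively chosen orthonormal directions are independent standard normals.

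The script therefore has the correct law. Each batch is also conditionally independent of the remaining script given the preceding script.

**Step 2: the transport error.** Work with the portfolio's script. Adding all centers to $A$ increases the mutual information by $O(D\log(1/\eta))$. By Lemma A.1(a) and convexity of KL, the expected divergences of all script coordinates from $\mathcal N(0,1)$ sum to $O(D\log(1/\eta))$. In particular their conditional laws are atomless. Put
$$g_j^0=\mathsf T_j^{-1}(g_j),\qquad G^0=\sum_jg_j^0e_j,$$
where the sum runs over the script. Each $g_j^0$ is standard normal given the preceding script.

Before a coordinate in $V_i\ominus W_i$, every announced center is already a function of $(A,g_{<j})$. The divergences of these coordinates therefore sum to at most $K$. Talagrand's inequality gives
$$P_{V_r}G-G^0=z'+\sum_iz_i,\qquad\|z'\|^2\le2K,\qquad\|z_i\|^2=O(D\log(1/\eta)),$$
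where $z_i=P_{Z_i}(G-G^0)$ is $\mathcal H_i$-measurable.

**Step 3: its effect on the value.** Although $z_i$ can be large, measurability and Lemma 4.1(c) give
$$\mathbb E\langle z_i,Q(u)\rangle=\mathbb E\langle z_i,Q(c_i)\rangle+O\big(\eta\sqrt{D\log(1/\eta)}\big).$$
The center $c_i$ precedes the coordinates in $Z_i$, so $\mathbb E\langle P_{Z_i}G^0,Q(c_i)\rangle=0$. Consequently
$$\mathbb E\langle z_i,Q(u)\rangle=\mathbb E\langle G,b_i\rangle+o(\sqrt D).$$
We bound the right side by Lemma A.1(c) with $\tau=\theta/r$.

We have $Q(u)\in V_r$ up to a vector $(Q-Q_{c_r})(u)$ of norm $O(\eta)$. By Lemma A.1(c), replacing $P_{V_r}G$ by $G$ costs $o(\sqrt D)$.

For fixed $v$, both $\langle G,v\rangle$ and $\langle G^0,v\rangle$ are subgaussian with variance proxy $|v|^2$. Replacing $Q(u)$ by $\phi(x)$ thus costs at most $2\delta\sqrt{2\log|\Omega_0|}$. Altogether,
$$|\mathbb E\langle G-G^0,\phi(x)\rangle|\le C_s\delta\sqrt D+C_Q\sqrt{D\log(1/\theta)}\Big(\theta+\sum_i\mathbb E|b_i|\Big)+o(\sqrt D).\tag{6}$$

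**Step 4: the batches and the stages explain the same component.** Abbreviate $J=J(c_i)$ and $\phi=\phi(x)$. Since $\tilde Q_{c_i}(u)\in J$, Lemma 4.1(c) gives
$$\|(P_W-P_J)\phi\|\le\tilde\delta+o(1)$$
for every admissible $W\supset J$. Both $V_i$ and $U_i+J$ are admissible, the latter by Step 1. By Pythagoras and (5),
$$\|(P_{U_i+J}-P_{U_i})\phi\|^2\le\tilde\delta^2+\tilde\delta+o(1).$$
It follows that
$$\|(P_{V_i}-P_{U_i})\phi\|\le4\tilde\delta^{1/2}+o(1).\tag{7}$$

**Step 5: the actual value.** Put $F_i=V_i\ominus V_{i-1}$. In Algorithm 1, $G^0=\sum_iP_{F_i}\Gamma_i$. The posterior mean of $G^\circ$ is $P_{U_r}G^\circ=\sum_iP_{E_i}\Gamma_i$. Hence
$$\mathbb E\langle G^0-G^\circ,\phi(x)\rangle=\sum_i\mathbb E\langle\Gamma_i,(P_{F_i}-P_{E_i})\phi(x)\rangle.$$
Condition on everything preceding the evaluations in batch $i$. Then $F_i$ is an explored subspace for $\Gamma_i$, with $K=0$. The vectors $(P_{F_i}-P_{E_i})\phi(y)$, $y\in\Omega_0$, are predictable.

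Lemma A.1(b), together with (7) at stages $i$ and $i-1$, bounds each summand by $(C_s\tilde\delta^{1/2}+o(1))\sqrt D$. Add (6). ∎

**Lemma A.4.** The batches of Algorithm 1 satisfy (5) when $\lambda$ is large enough.

*Proof.* Condition on the script through label $i$. The output $x$ and the $n=\lambda D^k$ batch points are independent with the same law. Let $\Sigma$ be the second-moment operator of $\phi(x)$.

Let $S$ be spanned by its top $\dim J(c_i)$ eigenvectors, omitting zero eigenvalues. By Ky Fan's principle, $\|P_S\phi(x)\|\ge\|P_{J(c_i)}\phi(x)\|$. Let $\Sigma_S^{-1}$ invert $\Sigma$ on $S$ and vanish on $S^\perp$. The vector
$$\frac1n\sum_t\langle\phi(x),\Sigma_S^{-1}\phi(y_t)\rangle\,\big(\phi(y_t)+\sigma\mathbf n_t\big)$$
lies in $U_i$. Given $x$, its component in $\mathbb H$ has mean $P_S\phi(x)$. Each inner product has second moment $\dim S$. The mean squared distance from $P_S\phi(x)$ is therefore at most $(1+\sigma^2)\dim S/n=O(1/\lambda)$. Thus
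$$\|P_{U_i^\perp}\phi(x)\|\le\|P_{J(c_i)^\perp}\phi(x)\|+O(\lambda^{-1/2}).\qquad∎$$

We now finish the proof. By Dudley's bound and the Hölder condition, the expected maximal change of $f-f_0$ over distances at most $2s$ is at most $\omega(s)\sqrt D$, where $\omega(s)\to0$. The rounded outputs of the two procedures have the same law. The last line of Algorithm 1 makes its expected prior mean no larger than the portfolio's. So the excess regret is at most $2\omega(s)\sqrt D$ plus the bound in Proposition A.3.

Choose $s,\delta,\theta,\tilde\delta,\lambda$ in that order and apply Lemma A.2(a). This proves Theorem 5.1 for $k\ge2$. Lemma A.2(b) proves it for $k=1$ when the searches use boundedly many rounds. Appendix A.6 removes this restriction. ∎

### A.5 Proof of Theorem 5.2

Take $s\le l_0$ and $\Omega_0\subset(1-s)\mathcal C$. Let $\bar x_i\in(1-s)\mathcal C$ be $\sqrt2$ times the first $D$ coordinates of $c_i$. These points are within $O(\eta)$ of the martingale $\mathbb E[x\mid\mathcal H_i]$, which gives the bound on squared movement.

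We sample points $\bar x_i+\rho\zeta/\sqrt D$, where $\zeta$ is uniform on $[-\sqrt3,\sqrt3]^D$. The scale $\rho$ ranges over a fixed finite subset of $(0,s/\sqrt3]$, so the boxes lie in $\mathcal C$. Each scale gets its own batch of $n=\lambda D^k$ points. By Proposition A.3 it suffices to verify (5). Put $w=x-\bar x_i$.

**The local model explains at most the degrees up to $k$.** By stationarity, $\phi(y)\mapsto\phi(\bar x_i+y)$ extends to a partial isometry. Thus $P_{J(c_i)}\phi(x)=B\phi(w)$ for an admissible $B$.

On $|w|\le2$, the tail $\phi_{>k}(w)$ is uniformly approximated by finite sums of terms $|w|^{2j}Aw^{\otimes p}$, with $p>k$ and bounds independent of $D$. Lemma 4.1(b) therefore gives
$$\|P_{J(c_i)}\phi(x)\|\le\|\phi_{\le k}(w)\|+o(1).$$
Translate $\bar x_i$ to the origin. It remains to approximate each $\phi_p(w)$, $p\le k$, by the span of the sampled vectors.

**The boxes explain these degrees.** For $S\subset\{1,\dots,D\}$ with $|S|=p$, put
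$$v_S=D^{p/2}\,\mathbb E\big[\zeta^S\phi(\rho\zeta/\sqrt D)\big].$$
It is supported on multi-indices that are odd exactly on $S$, so different $S$ have disjoint supports. Bessel's inequality and symmetry give $|v_S(\beta)|^2\le D^p/\binom Dp$ for every $\beta$.

For fixed $\beta$, the vector $v_S(\beta)$ is a tensor product over coordinates. A factor outside $S$ has entry $1-\beta\rho^2/(2D)+O(D^{-2})$ at index zero. A factor in $S$ has entry $\rho\sqrt\beta+O(1/D)$ at index one. In both cases the other entries have norm $O(1/D)$.

Let $\mathbf e_S$ be the basis vector indexed by the indicator of $S$. Dominated convergence in $\beta$ and the disjoint supports give, uniformly for $|w|\le2$,
$$\sum_Sw^Sv_S=\rho^p\beta^{p/2}e^{-\beta\rho^2/2}\sum_Sw^S\mathbf e_S+o(1).\tag{8}$$
Average the sampled vectors with weights $D^{p/2}\sum_Sw^S\zeta^S$. This approximates the left side of (8) with mean squared error at most $(1+\sigma^2)4^pD^p/n=O(1/\lambda)$.

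Discarding $\beta>\beta_0$ changes $\phi_p(w)$ arbitrarily little. For $\beta\le\beta_0$,
$$\phi_p(w)=\beta^{p/2}e^{-\beta|w|^2/2}\sum_Sw^S\mathbf e_S+O(|w|_{\ell_4}^2).$$
The error is $o(1)$ by Lemma 4.1(a).

Finally, the functions $\beta^{p/2}e^{-\beta\rho^2/2}$ with $0<\rho\le s/\sqrt3$ have dense span in $L^2(\mu)$. Indeed, if $g$ is orthogonal to them, the Laplace transform of $g\beta^{p/2}\mu$ vanishes on an interval, so $g=0$. The family
$$\mathbf 1_{\beta\le\beta_0}\,\beta^{p/2}e^{-\beta t/2},\qquad0\le t\le4,$$
is compact in $L^2(\mu)$. It can therefore be approximated to any fixed accuracy with finitely many scales and bounded coefficients. Choose these scales, then take $\lambda$ large. This proves (5). For $k=1$, first apply the reduction below. ∎

### A.6 The Case $k=1$

Here the quadratic terms in short stages need not be negligible. We replace their contribution by linear terms saved from earlier stages.

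**Proposition A.5.** For every $\varepsilon>0$, a portfolio with $N=o(D^2)$ and $\log m=o(D)$ is matched within $\varepsilon\sqrt D$, for large $D$, by a search using a bounded number of rounds of $D$ linear queries. The bound depends only on $\kappa$ and $\varepsilon$.

Applying the bounded-round case of Appendices A.4 and A.5 to this search completes Theorems 5.1 and 5.2.

*Proof.* Choose $\Omega_0$ on boundedly many spheres about the origin, not necessarily inside $\Omega$. Include the radius of $x$ in the initial label. On each sphere, $\phi_p(y)=\sqrt{\gamma_p}\,y^{\otimes p}$ up to an isometry, with $\gamma_p>0$.

Run Section 4.2 with $u=x$ and $Q(y)=\tilde Q(y)=\bigoplus_{p\le P}\sqrt{\gamma_p}\,y^{\otimes p}$. The dependence on the radius only splits each estimate into boundedly many cases. Put
$$\xi(t)=\sum_{p\le P}\gamma_pt^p,\qquad F=\langle G,Q\rangle.$$
For small $s$ and large $P$, it suffices to reproduce the law of $x$ and nearly attain $\mathbb EF(x)$. Constants below may depend on $s$ and $P$. By Lemma A.1(c), moving an argument of $F$ by $o(1)$ costs $o(\sqrt D)$.

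**Step 1: reveal the radii of the centers.** Let $q_i$ be $\max_{j\le i}|c_j|^2$, rounded down to a multiple of $\eta^{1/(r+1)}$. The sequence $q$ takes $O(1/\eta)$ values. Put $\mathcal H_i'=\mathcal H_i\vee\sigma(q)$. The information bound (4) remains $o(D)$.

For $j\ge i$ and an $\mathcal H_i'$-measurable unit vector $v$, sum Lemma 4.1(a) over the values of $q$ to obtain
$$\mathbb E\langle c_j-c_i,v\rangle^2=O(\eta).\tag{9}$$
Thus $c_j-c_i$ has conditional mean $o(1)$ and is nearly orthogonal to the earlier centers. Also $q_i=|c_i|^2+o(1)$.

**Step 2: group the stages.** Fix $\vartheta\le1/4$ with $1/\vartheta$ an integer. We have
$$\sum_{l\ge1}2^{-l}\,\#\{i:q_i-q_{i-1}>2^{-l}\}\le2.$$
Hence some $l\in[1/\vartheta,3/\vartheta]$ has summand at most $\vartheta$. Call the stages counted by this $l$ *long*, and make each one a block.

Cut each maximal string of other stages into *short* blocks. Let $q$ grow by at most $2\vartheta$ in each, and by at least $\vartheta$ except in the last block of a string. The final stages of all short blocks then account for growth at most $3\vartheta$.

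For a block $(i,j]$, set
$$h=\begin{cases}\xi'(q_j)-\xi'(q_{i-1})&\text{if it is short},\\ \xi'(q_i)-\xi'(q_{i-1})&\text{if it is long},\end{cases}\qquad\xi'(q_{-1}):=0.$$
When these values are summed, only the final stages of short blocks are counted twice. Since $\xi'\ge\gamma_1>0$ on $[0,1]$,
$$\sum_{\text{blocks through }(i,j]}h\le\xi'(q_i)+C\vartheta\le(1+C_1\vartheta)\,\xi'(q_i).\tag{10}$$

Rescale $c_0$ to a vector $\hat c_0$ of squared length $q_0$. For each block, let $\hat w$ be a nearest vector to $w=c_j-c_i$ that has squared length $q_j-q_i$ and is orthogonal to $c_0,\dots,c_i$ and all earlier $\hat w$. Put $\hat c_j=\hat c_i+\hat w$. By (9), $\hat w=w+o(1)$ and $\hat c_r=x+o(1)$.

Let $\nu$ be the law of $\hat w$ given $\mathcal H_i'$. Let $\mathcal W$ be the maximum of $\mathbb E\langle\zeta,\hat w\rangle$ over couplings of $\nu$ with a standard Gaussian $\zeta$. Define
$$\mathcal S=\mathbb E\sum_{\text{blocks}}\sqrt h\,\mathcal W.$$
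Cauchy–Schwarz gives $\mathcal S\le C\sqrt D$.

**Step 3: bound the portfolio.** We claim that
$$\mathbb EF(x)\le\mathcal S+C2^{3/\vartheta}\theta\sqrt{D\log(1/\theta)}+o(\sqrt D).\tag{11}$$
Lemma A.1(a) gives $\mathbb EF(c_0)=o(\sqrt D)$. For each pair $i<j$, work on the $\mathcal H_0'$-measurable event that $(i,j]$ is a block. Write
$$Q(c_j)-Q(c_i)=\nabla Q(c_i)w+\psi(w),\qquad\psi(w)=(Q-Q_{c_i})(c_i+w).$$
Lemma 4.1(c) at stage $j$ gives $\psi(w)=\mathbb E[(Q-Q_{c_i})(x)\mid\mathcal H_j]+o(1)$. The same lemma at stage $i$ then gives $P_{V_i}\psi(w)=o(1)$.

In a long block, $\psi(w)$ is $\mathcal H_j'$-measurable. By Lemma A.1(a), its component outside $W_j$ contributes $o(\sqrt D)$. Its component inside is $b_j+o(1)$. There are at most $2^{3/\vartheta}$ long blocks. By Lemma A.2 and Lemma A.1(c) with $\tau=\theta/r$, deleting $\psi$ from all of them costs at most the error in (11).

In every block, what remains inside $W_i$ contributes $o(\sqrt D)$ by Lemma A.1(c). For the linear term, first replace $w$ by its conditional mean given $\mathcal H_i'$.

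The range of $\nabla Q(c_{i-1})$ lies in $W_i$. Outside $W_i$ we may therefore replace $\nabla Q(c_i)$ by
$$\Lambda=\nabla Q(c_i)-\nabla Q(c_{i-1}),\qquad\nabla Q(c_{-1}):=0.$$
Take $G'$ from Lemma A.1(a), independent of $\mathcal H_i'$. Its fresh component in $W_i$ contributes zero in expectation. The block's remaining gain is thus $\mathbb EX_{\hat w}+o(\sqrt D)$, where
$$X_v=\langle G',\Lambda v+\psi(v)\rangle,$$
with $\psi$ omitted in a long block.

Let $v,v'$ lie in the support of $\nu$, and put $t=\langle v,v'\rangle$. The linear and nonlinear parts of $X$ are independent. Their covariances are
$$\big(\xi'(q_i)-\xi'(q_{i-1})+o(1)\big)t\qquad\text{and}\qquad\xi(|c_i|^2+t)-\xi(|c_i|^2)-\xi'(|c_i|^2)t.$$
For $|t|\le q_j-q_i$, the derivative of the total covariance is at most $h+o(1)$. Hence, conditionally on $\mathcal H_i'$,
$$\mathbb E(X_v-X_{v'})^2\le(h+o(1))\,|v-v'|^2.$$

The Sudakov–Fernique inequality remains valid when the same deterministic function is added to both processes (Vitale 2000). By Kantorovich duality, the maximum of $\mathbb EX_{\hat w}$ over couplings with $\hat w\sim\nu$ equals
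$$\inf_\chi\Big\{\mathbb E\max_v\big(X_v-\chi(v)\big)+\int\chi\,d\nu\Big\},$$
where $\chi$ ranges over continuous functions. Comparison with $\sqrt{h+o(1)}\,\langle\zeta,v\rangle$ bounds this by $\sqrt{h+o(1)}\,\mathcal W$. Summing proves (11).

**Step 4: attain the bound.** Let $F^\circ=\langle G^\circ,Q\rangle$. The new search samples the history $\mathcal H_0'$ from its law. At the start of each block $(i,j]$, it queries $\nabla F^\circ(\hat c_i)$.

The queried points have orthogonal increments. Earlier gradients measure only tensors with at most one factor orthogonal to the earlier points. Project a new gradient increment orthogonally to all points so far. The result involves only tensors with at least two such factors. It is therefore a fresh isotropic Gaussian, with variance equal to the increment of $\xi'(q)$.

Fill in the missing directions with private randomness and interpolate by Brownian bridges. This produces a standard Brownian motion $\mathbf B$ in $\mathbb R^D$. It is known up to time $\xi'(q_i)$ at the start of the block, and
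$$\langle\nabla F^\circ(\hat c_i),\hat w\rangle=\langle\mathbf B(\xi'(q_i)),\hat w\rangle.$$

Take the next unused increment of $\mathbf B$ of duration $h/(1+C_1\vartheta)$. It is available by (10). Normalize it to a standard Gaussian $\zeta$, using private randomness if $h=0$. Extend the simulated history to $\mathcal H_j'$ with its correct conditional law, so that $(\zeta,\hat w)$ attains $\mathcal W$.

Later increments of $\mathbf B$ are independent of this choice. Earlier increments contribute $o(\sqrt D)$, because $\nu$ has mean $o(1)$. Taylor terms of degree at least two in $\hat w$ have conditional mean zero, again by counting orthogonal tensor factors. Summing over blocks gives
$$\mathbb EF^\circ(x)=(1+C_1\vartheta)^{-1/2}\,\mathcal S+o(\sqrt D).$$
The simulated $x$ has the correct law, and at most $r$ rounds were used. Choose $\vartheta$ and then $\theta$ small, and compare with (11). ∎

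### A.7 Proof of Theorem 5.4

Fix a small $\rho>0$. By Hoeffding's inequality and a union bound, there is a set $\Omega$ of $\lfloor e^{\rho^2D/5}\rfloor$ vertices of $\mathcal C$ whose pairwise inner products are at most $\rho$ in absolute value.

On the unit sphere, $\phi_p(y)=\sqrt{\gamma_p}\,y^{\otimes p}$ up to an isometry, with $\gamma_p>0$. The constant term does not affect regret. Put
$$S_k=\gamma_1+\dots+\gamma_k,\qquad\mathcal L=\sqrt{2\log|\Omega|}.$$

**Budget of order $D^k$.** A search can read all coefficients of degree at most $k$ and maximize that part of $-f$. The remaining part is independent of its choice. Comparison with independent Gaussians shows that its expected value of $-f$ is at least
$$\big(\sqrt{(1-\rho)S_k}-o(1)\big)\mathcal L.$$
By Theorem 5.1, $CD^k$ noisy evaluations come within any fixed multiple of $\sqrt D$ of this value.

**Budget $o(D^k)$.** Fix $\theta>0$, and choose $P\ge k$ with $\sum_{p>P}\gamma_p\le\theta^2$. Let $Q$ be the polynomial formed by degrees $1,\dots,P$, and let $H$ be its part of degree at least $k$.

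Let $W(t)$ be spanned by all tensors of degree below $k$ and the first $t$ queries of the selected search. Let $T$ be the largest $t\le N$ with $|P_{W(t)}H(x)|\le\theta$.

Apply Lemma 4.1 with $u=x$ and $k-1$ in place of $k$. Take $\mathcal G$ to be generated by the seeds, the selected index, $T$ and the coordinates of $G$ in $W(T)$. As in (4), the side information has $K=o(D)$.

Let $x'$ be a fresh sample from the law of $x$ given $\mathcal H$. If $T=N$, then $x'=x$. If $T<N$, then $W(T+1)$ is admissible. Since $|H_c(x)|\le C|c|$, Lemma 4.1(c) gives
$$\theta<|P_{W(T+1)}H(x)|\le C|c|+o(1).$$
Lemma 4.1(a) gives $\langle x,x'\rangle=|c|^2+o(1)$. If $\rho<\theta^2/(2C^2)$, the separation of $\Omega$ therefore forces $x=x'$ with probability $1-o(1)$.

By Lemma A.1(b), applied to pairs of points, and then Lemma A.1(a),
$$\mathbb E\langle G,Q(x)\rangle=\mathbb E\langle G,Q(x')\rangle+o(\sqrt D)=\mathbb E\langle G,P_{W(T)}Q(x)\rangle+o(\sqrt D).$$
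We have $|P_{W(T)}Q(x)|^2\le S_{k-1}+\theta^2$. Applying Lemma A.1(b) once more and restoring the degrees above $P$ gives
$$\mathbb E[-f(x)]\le\Big(\sqrt{S_{k-1}+\theta^2}+\theta+o(1)\Big)\mathcal L.$$
Since $S_k>S_{k-1}$, choosing $\theta$ and then $\rho$ small leaves a gap of order $\sqrt D$ between the two budgets. ∎
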